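# Subject-Specific Calibration of a Functional Instrument: When Is the Average Effect Identified?

Claude

*Autonomous unpublished manuscript*

**Step counts can serve as a functional instrument for error-prone measures of physical activity. Existing methods convert steps into activity in the same way for everyone. We let each subject have their own first-stage operator and their own nonlinear response, arbitrarily dependent on each other and on the measurement error. For an instrument with full support and an invertible first stage, we show that the population-average effect curve is identified if and only if the first-stage family contains no nonzero trace-class operator. The concurrent model meets this condition, however smooth the instrument is, while adding one subject-specific term of finite rank destroys identification. For the concurrent model with $N$ epochs and $\alpha$-Hölder calibration functions, the worst-case diameter of the identified set has exact order $N^{-\alpha/(1+\alpha)}$. We also find the minimax rate for estimating the association between the outcome and the unobserved calibration.**

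## Introduction

Wearable devices are widely used to relate physical activity to outcomes such as body mass index (BMI). An accelerometer gives two curves for each participant: an intensity $W(\cdot)$, which misses part of the true activity $X(\cdot)$, and a step count $Z(\cdot)$. Jadhav, Tekwe and Luan [11] use the second curve to correct the first. They fit the concurrent model $X(t)=\theta(t)Z(t)+U(t)$ and regress the outcome on the calibrated curve $\widehat\theta Z$. They also remark that an integral first stage would mainly change the number of parameters. There, as in related functional methods [4, 21, 23], the coefficients are common to all subjects.

Stride, gait and device placement suggest that $\theta$ varies between people, and it may vary together with the effect of activity. If subject $i$ has calibration function $\theta_i$ and linear effect $\beta_i$, the population version of the two-step method returns $E\{\theta_i(t)\beta_i(t)\}/E\theta_i(t)$. This can differ from $E\beta_i(t)$ even in sign. We ask whether the average effect can still be recovered, with nonlinear responses allowed, and whether the choice between a concurrent and an integral first stage then matters.

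For finite-dimensional continuous treatments, instruments generally yield compliance-weighted effects. This goes back to the binary case in [9]; see [14] for a recent treatment with unrestricted heterogeneity. Control functions recover unweighted effects when each first-stage equation is monotone in a scalar disturbance [3, 10, 16], but they are unavailable for a general random-coefficient first stage [12]. The closest work is by Hoderlein, Holzmann and Meister [7] and Masten [15]. When both stages are linear, the marginal law of the outcome slope is identified, but [7] shows that counterfactual outcomes are not. Monotonicity in the instrument does not repair this [6], and [7] restores identification by imposing independence between coefficients. Other positive results concern a binary treatment [5] or use repeated outcomes [1, 13].

Here the outcome is a single number and no independence between coefficients is imposed. We determine exactly which linear features of a subject's first stage are identified jointly with the potential outcomes (Theorem 1). This gives a necessary and sufficient condition for identifying average effects and counterfactual distributions (Theorem 2). To our knowledge, no such characterization was available. It also explains the finite-dimensional difficulty, since every matrix is trace class. Theorems 3 and 4 give matching upper and lower bounds for finitely many epochs and finitely many subjects.

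Our tools include integration by parts, as used by Stein [18] and Stoker [20], and a finite-dimensional change of variables of the kind studied by Ramer [17]. A trace-class condition also arises in deciding when Gaussian paths lie in a reproducing kernel Hilbert space [19]. In spatial confounding, rough paths can reveal a slope from one realization [2, 8]. Our mechanism is different: it works even when no value of the instrument reveals a subject's coefficient (Scenario 3).

## 1 Methodology

### 1.1 Model

Let $H=L^2[0,1]$. We observe independent copies of $(Y,W,Z)$, where

$$
X=AZ+U,\qquad W=X+\widetilde U,\qquad Y=m(X). \tag{1}
$$

The operator $A$ is a random member of a known linear family $\mathcal A$, and $m:H\to\mathbb R$ is a random function. Both are measurable at each fixed argument. The concurrent model has $(Az)(t)=\theta(t)z(t)$. The model of [11] is the special case with nonrandom $\theta$ and $m(x)=\beta_0+\langle\beta,x\rangle+e$.

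Throughout, the law of $Z$ is fixed and

$$Z\text{ is independent of }(A,U,\widetilde U,m).$$

The four latent objects may depend on each other in any way. We call their joint law a *structure*. Two structures are *equivalent* if they give the same law of $(Y,W,Z)$. A quantity is *identified* if it agrees in any two equivalent structures satisfying the stated assumptions.

Write $\xi=U+\widetilde U$. With step curve $z$, a subject would have

$$W^z=Az+\xi,\qquad Y^z=m(Az+U).$$

Our targets are the law of $m(X+x)$, which is the outcome after everyone's true activity is raised by $x(\cdot)$, and the average effect curve

$$\bar\beta=E\,\nabla m(X).$$

The following calculation, made rigorous in Appendix A, motivates the results. For a finite-rank operator $B$, taking the divergence along its range gives

$$
\operatorname{div}_z E(Y^zBW^z)=E\{Y^z\operatorname{tr}(BA)\}+E\langle\nabla_zY^z,BW^z\rangle. \tag{2}
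$$

The left side is observable. The last term is of the order of the operator norm $\|B\|$. In infinite dimensions $\operatorname{tr}(BA)$ can stay of order one as $\|B\|\to0$, which isolates a joint moment of the outcome and the unobserved first stage.

### 1.2 Two-Step Estimation Algorithm

Suppose that the concurrent model holds on $N\ge2$ epochs. Curves are then vectors in $\mathbb R^N$, multiplied coordinatewise, with $\langle x,y\rangle=N^{-1}\sum_kx_ky_k$. Gradients refer to this inner product, so $(\nabla m)_k=N\partial_km$. Let $Z$ have a known density $p$.

Choose an integer $2\le M\le N$. Divide the epochs into consecutive blocks of size $M$, adding any remainder to the last block.

**Step 1:** For each epoch $k$, lying in block $K$, compute the weights

$$
\Omega_{ik}=-\frac{N|K|}{p(Z_i)}\int_0^\infty(\partial_kp)(Z_i+b1_KW_i)\,db .
$$

**Step 2:** Average the weighted outcomes:

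$$
\widehat\beta_k=n^{-1}\sum_{i=1}^nY_i\Omega_{ik}. \tag{3}
$$

The shift in Step 1 has Jacobian $\prod_{j\in K}(1+b\theta_j)$. After integration over $b$, it supplies approximately the factor $1/\theta_k$ that removes the compliance weighting.

### 1.3 Association Between Outcome and Calibration

In continuous time, a simple measure of whether calibration is related to the outcome is

$$\tau=E\Big\{Y\int_0^1\theta(t)\,dt\Big\}.$$

Let $\psi_1,\psi_2,\ldots$ be the trigonometric basis in its usual order. Suppose that the scores $\langle Z,\psi_j\rangle$ are independent $N(0,\lambda_j)$ variables with known variances. For odd $q$, identity (2) suggests

$$
\widehat\tau=\frac1n\sum_{i=1}^nY_i\widehat\vartheta_i,\qquad
\widehat\vartheta_i=\frac1q\sum_{j=1}^q\frac{\langle W_i,\psi_j\rangle\langle Z_i,\psi_j\rangle}{\lambda_j}. \tag{4}
$$

## 2 Identification and Asymptotic Properties

A compact operator is *trace class* if its singular values are summable. A *feature* of $A$ is a functional $\ell(A)=\operatorname{tr}(GA)$ with $G$ trace class. Every matrix entry $\langle g,Az\rangle$ is a feature. The weak\* topology is the topology generated by the features.

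**Assumption 1.** The support of $Z$ is a closed subspace $S\subset H$. The family $\mathcal A$ is a weak\*-closed linear space of bounded operators from $S$ to $H$ that contains the inclusion $I$.

**Assumption 2.** The norm $\|A\|$ is bounded by a constant, which may depend on the structure. The response $m$ is Lipschitz with a random constant $L$ satisfying $EL<\infty$.

Every centered Gaussian instrument satisfies the support condition, with $S=H$ when its covariance is injective. The requirement $I\in\mathcal A$ says that the family includes a constant calibration.

**Theorem 1.** *Under Assumptions 1 and 2 the following hold.*

*(i) If the features $\ell_1,\ldots,\ell_k$ vanish on every trace-class member of $\mathcal A$, the joint law of $(\ell_1(A),\ldots,\ell_k(A),W^z,Y^z)$ is identified for every $z\in S$.*

*(ii) If a feature $\ell$ is nonzero on some trace-class member of $\mathcal A$, then $\operatorname{cov}\{\ell(A),Y\}$ is not identified, even when $Y$ is bounded and $\widetilde U=0$.*

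**Remark 1.** Step counts are nonnegative, and [11] assumes that they are bounded. Suppose instead that the support of $Z$ consists of all curves with values in a nondegenerate closed interval. In the concurrent model with uniformly bounded $\theta$, Assumption 2 still identifies the law of $(\theta,W^z,Y^z)$ at every support point. This is shown in Appendix A.

To study a change in true activity, some change in steps must be able to produce it.

**Assumption 3.** We have $S=H$, the operator $A$ is almost surely invertible, $m$ is continuously Fréchet differentiable, and $E|Y|<\infty$.

**Theorem 2.** *Under Assumptions 1–3 the following are equivalent.*

*(a) The family $\mathcal A$ contains no nonzero trace-class operator.*

*(b) The law of $m(X+x)$ is identified for every $x\in H$.*

*(c) The curve $\bar\beta$ is identified.*

*If (a) fails, some structure with $\bar\beta\ne0$ is equivalent to one in which activity affects nobody.*

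No monotonicity is involved. In the concurrent model, the sign of $\theta(t)$ may vary over time and between subjects.

We next give rates for the concurrent model. The numerical bounds below fix a scale.

**Assumption 4.** The first stage is concurrent, $1\le\theta\le2$, $E\|\xi\|^2\le1$, $E|Y|<\infty$, and $m$ is 1-Lipschitz.

**Assumption 5.** In the setting of Section 1.2, $\nabla m$ is 1-Lipschitz and $|\theta_j-\theta_k|\le(|j-k|/N)^\alpha$ for some $0<\alpha\le1$. The density $p$ is positive and continuously differentiable, $E\|Z\|^2\le1$, and $\int(1+\|z\|)|\partial_kp(z)|\,dz<\infty$ for each $k$.

**Theorem 3.** *Under Assumptions 4 and 5, let $M=\lceil N^{\alpha/(1+\alpha)}\rceil$.*

*(i) As $n\to\infty$, the estimator (3) converges almost surely to a limit $\beta^*$ with*

$$\|\beta^*-\bar\beta\|\le28N^{-\alpha/(1+\alpha)}.$$

*(ii) There is an absolute constant $c>0$ such that, for every admissible $p$, there are two equivalent structures with*

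$$
\langle\bar\beta,1\rangle\ge cN^{-\alpha/(1+\alpha)}
\qquad\text{and}\qquad
\langle\bar\beta,1\rangle\le-cN^{-\alpha/(1+\alpha)},
$$

*respectively.*

Thus the largest identified set has diameter of exact order $N^{-\alpha/(1+\alpha)}$, and (3) attains this order.

**Assumption 6.** In the setting of Section 1.3, $\lambda_j\asymp j^{-2\nu}$ for some $\nu>1/2$, and $|m|\le1$.

**Theorem 4.** *Over all structures satisfying Assumptions 4 and 6,*

$$\inf_{\widetilde\tau}\ \sup\ E(\widetilde\tau-\tau)^2\asymp n^{-\min(1,\,1/\nu)}.$$

*The estimator (4) with $q\asymp n^{1/(2\nu)}$ attains this rate.*

This theorem requires no smoothness of $\theta$. The rate is parametric exactly when the eigenvalues decay no faster than those of Brownian motion. All proofs are in the appendices.

## 3 Examples

We take $S=H$ unless stated otherwise. The multiplication operators form a weak\*-closed space, and adding finitely many operators preserves closedness.

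**Scenario 1: the concurrent model.** A nonzero multiplication operator on $H$ is never compact, so Theorem 2 gives identification. This includes Gaussian instruments with squared exponential covariance, whose paths are analytic. If instead $S$ is finite-dimensional, as for the rank-five instrument simulated in [11], every member of $\mathcal A$ is trace class and Theorem 1(ii) applies.

**Scenario 2: adding an integral term.** Consider

$$X_i(t)=\theta_i(t)Z_i(t)+\kappa_i\int_0^1Z_i(s)\,ds+U_i(t).$$

The added operator has rank one, so $\bar\beta$ is not identified. The same happens on adding any term of the tensor-product expansion in Remark 1 of [11] with a subject-specific coefficient. An entire random function $\theta_i$ is therefore compatible with identification, while one further random number is not.

**Scenario 3: cumulative steps.** Now change the upper limit of integration:

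$$X_i(t)=\theta_i(t)Z_i(t)+\kappa_i\int_0^tZ_i(s)\,ds+U_i(t).$$

The integration operator is compact, with singular values $\{(j-\frac12)\pi\}^{-1}$. A trace-class member of this family must have $\theta=0$ by compactness, and then $\kappa=0$ because these values are not summable. Hence $\bar\beta$ is identified. Integrating twice gives a trace-class operator, and identification is lost again.

Suppose here that $\xi$ is a Brownian motion independent of the coefficients. By the Cameron–Martin theorem, for every $z\in H$ and fixed $\theta$, the laws of $W^z$ under different values of $\kappa$ are mutually absolutely continuous. No step curve reveals $\kappa_i$, yet its joint law with the outcome is identified.

## 4 Discussion

When calibration varies between subjects, the form of the first stage decides whether average effects can be learned. The concurrent model permits identification under arbitrary dependence among calibration, response and measurement error. Finite-rank integral terms do not. Theorem 3 also shows that a model specified on coarse epochs leaves an ambiguity that no number of subjects removes.

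The results retain the independence and exclusion conditions on the step count, and they require a rich support. Both estimators use the law of $Z$. For $\bar\beta$ we obtained the optimal limiting error on a grid, but not a sampling rate, and the weights in (3) may be heavy-tailed. We have not studied numerical performance or analyzed data.

## A Proof of Theorem 1

We use two standard facts. Bounded operators form the dual of the trace-class operators under the trace pairing. A bounded operator $T$ is trace class if and only if $\operatorname{tr}(BT)$ is bounded over finite-rank contractions $B$.

**Lemma 1.** *Let the feature $\ell$ vanish on the trace-class members of $\mathcal A$. For every $\delta>0$ there is a finite-rank $B:H\to S$ with*

$$\|B\|\le\delta,\qquad |\operatorname{tr}(BA)-\ell(A)|\le\delta\|A\|\quad\text{for all }A\in\mathcal A.$$

**Proof.** Write $\ell(A)=\operatorname{tr}(GA)$, and let $\mathcal A_\perp$ be the trace-class operators that annihilate $\mathcal A$. It suffices to show that $G$ is in the trace-norm closure of the convex set

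$$\mathcal C=\{B:B\text{ has finite rank},\ \|B\|\le\delta\}+\mathcal A_\perp.$$

Otherwise the Hahn–Banach theorem gives a bounded $T$ with

$$\operatorname{tr}(GT)>\sup_{G'\in\mathcal C}\operatorname{tr}(G'T)\ge0.$$

Since the supremum is finite, $T$ is trace class and annihilates $\mathcal A_\perp$. Weak\* closedness then gives $T\in\mathcal A$. Hence $\operatorname{tr}(GT)=0$, a contradiction. ∎

**Proof of Theorem 1(i).** Fix two equivalent structures with expectations $E$ and $E'$, and put $O^z=(W^z,Y^z)$. Call a polynomial $h(A)$ in $\ell_1(A),\ldots,\ell_k(A)$ *matched* if

$$
(E-E')\{h(A)\varphi(O^z)\}=0 \tag{5}
$$

for every $z\in S$ and every bounded measurable $\varphi$. All such polynomials are bounded, by Assumption 2.

By independence, the law of $O^z$ is a version of the conditional law of $(W,Y)$ given $Z=z$. It is weakly continuous in $z$, so the two structures give the same law throughout the support. Thus $h=1$ is matched.

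Let $h$ be matched and let $\ell$ be one of the $\ell_j$. We show that $h\ell$ is matched. It suffices to consider bounded Lipschitz $\varphi(w,y)$ that vanish for $\|w\|>R$ for some $R$, because these functions determine finite signed measures.

Let $B$ have finite-dimensional range $F\subset S$, and let $\rho$ be a smooth, compactly supported probability density on $F$. For a fixed subject, $\Phi(v)=\varphi(O^{z+v})$ is Lipschitz on $F$ with constant at most $C(1+L)$, where $C$ does not depend on $B$ or $\rho$. The affine field $v\mapsto BW^{z+v}$ has divergence $\operatorname{tr}(BA)$. Integration by parts gives

$$
-\int_F\Phi\,\langle BW^{z+v},\nabla\rho\rangle\,dv
=\operatorname{tr}(BA)\int_F\Phi\rho\,dv+\int_F\langle\nabla\Phi,BW^{z+v}\rangle\rho\,dv. \tag{6}
$$

Since $\nabla\Phi=0$ where $\|W^{z+v}\|>R$, the last integral is at most $CR(1+L)\|B\|$ in absolute value.

Multiply (6) by $h(A)$ and apply $E-E'$. The left side vanishes by (5) at the points $z+v$ and Fubini's theorem. Letting the support of $\rho$ shrink to zero yields

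$$\big|(E-E')\{h(A)\operatorname{tr}(BA)\varphi(O^z)\}\big|\le C'\|B\|,$$

with $C'$ independent of $B$. Lemma 1 with $\delta\to0$ shows that $h\ell$ is matched.

By induction every polynomial is matched. The vector $(\ell_j(A))_{j\le k}$ is bounded, so the Weierstrass theorem gives equality of the joint laws. ∎

**Proof of Remark 1.** Let $P_N$ project onto the step functions on $N$ equal epochs. For bounded $f$, put $Bw=N^{-1}P_N(fw)$. Then $\|B\|\le\|f\|_\infty/N$ and $\operatorname{tr}(BA)=\int f\theta$, so these operators replace Lemma 1.

Run the induction over curves $z$ whose values lie in a compact subset of the interior of the interval. This set contains $z+v$ for all sufficiently small $v\in F$, as (6) requires. It is dense in the support, and continuity covers the remaining points. The variables $\int f\theta$ generate the Borel σ-field of $\theta\in H$. ∎

The lower bounds rest on the next lemma. For $|s|\le1/2$, let $Q(s,\cdot)$ be the quantile function of the density $(1+sy)/2$ on $[-1,1]$. This density is at least $1/4$, so the first two $s$-derivatives of $Q$ are uniformly bounded. For $V$ uniform on $[0,1]$, we have $EQ(s,V)=s/3$.

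**Lemma 2.** *Let $a(z)$ be a continuous random function determined by $(A,\xi)$, with $|a|\le1/2$. Take $V$ independent of everything else and set $Y^z=Q\{a(z),V\}$. Given $W^z$, the density of $Y^z$ is*

$$\tfrac12\big[1+yE\{a(z)\mid W^z\}\big].$$

*In particular, if $E\{a(z)\mid W^z\}=0$ for all $z$, the observable law is the same as for $a=0$.*

**Proof.** Given $(A,\xi)$, the density is $\{1+a(z)y\}/2$. Take its conditional expectation given $W^z$. ∎

To construct such an $a$, let $\sigma$ be a fair random sign, and let $p_\pm$ be its posterior probabilities given some data. Put $r=p_{-\sigma}$, the posterior probability of the wrong sign. Then

$$
E(\sigma r\mid\text{data})=p_+p_--p_-p_+=0. \tag{7}
$$

**Proof of Theorem 1(ii).** Take a trace-class $T\in\mathcal A$ with $\|T\|\le1$ and $\ell(T)\ne0$. Write its singular value decomposition as $Tz=\sum_js_jz_jf_j$, where $z_j=\langle z,e_j\rangle$. For independent standard normal $\eta_j$, independent of $\sigma$, define

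$$\xi=\sum_j\sqrt{s_j}\,\eta_jf_j,\qquad \zeta=\sum_j\sqrt{s_j}\,\eta_je_j.$$

Both have finite second moment in $H$ because $\sum_js_j<\infty$. Set $U=\xi$, $\widetilde U=0$ and $A=I+\sigma\Delta T$, with $0<\Delta\le1/2$.

Observing $W^z$ amounts to observing the sequence $\eta_j+\sigma\Delta\sqrt{s_j}z_j$. The Gaussian likelihood ratio gives the wrong-sign probability

$$
r(z)=\frac1{1+e^{\Lambda(z)}},\qquad
\Lambda(z)=2\Delta\langle\sigma\zeta,z\rangle+2\Delta^2\sum_js_jz_j^2. \tag{8}
$$

Let $\chi$ be continuously differentiable, with bounded support, bounded gradient and $|\chi|\le1/2$. Put $a(z)=\sigma r(z)\chi(z)$ and define $Y^z$ as in Lemma 2. Its Lipschitz constant in $z$ is at most $C(1+\|\zeta\|)$.

If $P$ projects onto $S$, then $A^-=(PA)^{-1}P$ is a left inverse of $A$ with norm at most 2. The response $m(x)=Y^{A^-(x-\xi)}$ therefore produces $Y^z$ and satisfies Assumption 2.

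By (7) and Lemma 2, this structure is equivalent to the one with $\chi=0$, in which $m\equiv2V-1$. We have $EY=0$, and

$$\operatorname{cov}\{\ell(A),Y\}=\tfrac13\Delta\,\ell(T)\,E\{r(Z)\chi(Z)\}.$$

This is zero for $\chi=0$, and nonzero when $\chi\ge0$ and $E\chi(Z)>0$. ∎

## B Proof of Theorem 2

**(a) implies (b).** Theorem 1 applies to all matrix entries of $A$, so the law of $(A,Y^z)$ is identified for each $z$. Splitting according to the value of $u(A)$ shows that the law of $Y^{u(A)}$ is identified for every measurable, countably valued $u$.

If $\|A\|\le C$, then

$$A^{-1}x=C^{-2}\sum_{j\ge0}(I-C^{-2}A^*A)^jA^*x,$$

so $z+A^{-1}x$ is measurable in $A$. Approximate it pointwise by countably valued maps. Continuity of $z\mapsto Y^z$ then identifies the law of

$$Y^{z+A^{-1}x}=m(Az+U+x).$$

Integrating over the law of $Z$ gives (b).

**(b) implies (c).** By dominated convergence,

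$$\langle\bar\beta,x\rangle=\lim_{t\to0}t^{-1}\{Em(X+tx)-EY\}.$$

**(c) implies (a).** Suppose that $T\in\mathcal A$ is nonzero and trace class, and use the construction in the proof of Theorem 1(ii). It satisfies Assumption 3. By (8), the random function $r$ depends only on $\sigma\zeta$, which is independent of $\sigma$. Since $E\partial_sQ(s,V)=1/3$,

$$\langle\bar\beta,x\rangle=\tfrac13\big\langle E\nabla(r\chi)(Z),\,E(\sigma A^{-1}x)\big\rangle.$$

As $\Delta\to0$, we have $E(\sigma A^{-1}x)=-\Delta Tx+O(\Delta^3)$. Also $E\nabla(r\chi)(Z)\to\frac12E\nabla\chi(Z)$ by dominated convergence. Hence

$$\langle\bar\beta,x\rangle=-\tfrac{\Delta}{6}E\langle\nabla\chi(Z),Tx\rangle+o(\Delta).$$

Choose $x$ with $Tx\ne0$, and put

$$\chi(z)=\tfrac14\arctan(\langle z,Tx\rangle)\,\chi_0(\|z\|^2/R^2),$$

where $0\le\chi_0\le1$ is smooth, compactly supported and equal to one near zero. As $R\to\infty$,

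$$E\langle\nabla\chi(Z),Tx\rangle\to\tfrac14\|Tx\|^2E(1+\langle Z,Tx\rangle^2)^{-1}>0.$$

Fix a large $R$ and then a small $\Delta$. The resulting structure has $\bar\beta\ne0$ and is equivalent to one in which every response is constant. ∎

## C Proof of Theorem 3

**Proof of (i).** Fix a subject, a block $K$ and $k\in K$. Put

$$J_b=\prod_{j\in K}(1+b\theta_j)^{-1},\qquad z^b=\frac{z-b1_K\xi}{1+b1_K\theta}.$$

The map $z\mapsto z^b$ is the inverse of $z\mapsto z+b1_KW^z$ and has Jacobian $J_b$. A change of variables and an integration by parts give

$$
-E_Z\frac{Y(\partial_kp)(Z+b1_KW)}{p(Z)}
=-J_b\int Y^{z^b}\partial_kp(z)\,dz
=J_b\int\partial_k(Y^{z^b})\,p(z)\,dz.
$$

We have $|Y^{z^b}|\le|m(U)|+2\|z\|+\|\xi\|$, $J_b\le(1+b)^{-2}$ and $E|m(U)|<\infty$. With Assumption 5, these bounds justify the integration by parts and give absolute integrability over $b$ and over subjects. The strong law therefore applies, with limit

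$$\beta_k^*=E\int_0^\infty w_k(b)\{\nabla m(X^b)\}_k\,db,$$

where

$$w_k(b)=\frac{|K|\theta_kJ_b}{1+b\theta_k},\qquad X^b=X-\frac{b\theta}{1+b\theta}1_KW.$$

Since $\int_0^\infty|K|(1+bu)^{-|K|-1}db=1/u$, the integral of $w_k$ lies between $\theta_k/\max_K\theta$ and $\theta_k/\min_K\theta$. Thus

$$\Big|\int_0^\infty w_k(b)\,db-1\Big|\le(2M/N)^\alpha.$$

Next, $w_k(b)\le2|K|(1+b)^{-|K|-1}$ and $\|\nabla m(X^b)-\nabla m(X)\|\le2b\|1_KW\|$. For a fixed subject, replacing $X^b$ by $X$ therefore changes the vector on block $K$ by at most

$$4\|1_KW\|\int_0^\infty b|K|(1+b)^{-|K|-1}db=\frac{4\|1_KW\|}{|K|-1}.$$

Sum the squares over blocks, take square roots and then take expectations. Using $\|\nabla m\|\le1$ and $E\|W\|\le3$, we obtain

$$\|\beta^*-\bar\beta\|\le(2M/N)^\alpha+\frac{12}{M-1}\le28N^{-\alpha/(1+\alpha)}.\qquad∎$$

For the lower bounds we need a version of (8) with deterministic derivative bounds. Fix $\epsilon=10^{-3}$.

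**Lemma 3.** *On a Euclidean space of dimension $M\ge2$ with norm $|\cdot|$, let $\xi$ have density $g\propto e^{-4M\gamma}$, where $\gamma(x)=(1+|x|^2)^{1/2}$. Let $\sigma$ be an independent fair sign, $T$ a linear contraction and $\Delta=\epsilon/M$. Let $r(z)$ be the wrong-sign probability given $\xi+\sigma\Delta Tz$. Then $E|\xi|^2\le1/2$, the random function $r$ is independent of $\sigma$, and*

$$r(z)\ge(1+e^{8\epsilon|z|})^{-1},\qquad|\nabla r|\le2\epsilon,\qquad\|\nabla^2r\|\le1.$$

**Proof.** Integrating the divergence of $\gamma(x)g(x)x$ gives

$$4M\,E|\xi|^2=E\{M\gamma(\xi)+|\xi|^2/\gamma(\xi)\}\le(M+1)(1+E|\xi|^2)^{1/2}.$$

Since $(M+1)/M\le3/2$, this implies $E|\xi|^2\le1/2$.

Because $\gamma$ is even, $r=(1+e^\Lambda)^{-1}$ with

$$\Lambda(z)=4M\{\gamma(\sigma\xi+2\Delta Tz)-\gamma(\sigma\xi)\},$$

and $\sigma\xi$ is independent of $\sigma$. The first two derivatives of $\gamma$ have norm at most one. Hence $\Lambda(0)=0$, $|\nabla\Lambda|\le8\epsilon$ and $\|\nabla^2\Lambda\|\le8\epsilon^2$. The claims follow because the first two derivatives of the logistic function are bounded by $1/4$. ∎

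**Proof of (ii).** Use $D=\lfloor N/M\rfloor$ consecutive blocks of exactly $M$ epochs. On a block write $|v|^2=M^{-1}\sum_jv_j^2$ and $\bar v=M^{-1}\sum_jv_j$, and let $v_{(l)}$ be the restriction of $v$ to block $l$. Since $DM\ge N/2$,

$$
D^{-1}\sum_l|v_{(l)}|^2\le2\|v\|^2. \tag{9}
$$

Let $\omega_j=\min(j,M+1-j)/M$, so that $0<\omega_j\le1$ and $\bar\omega\ge1/4$. Take independent copies $(\sigma_l,\xi_{(l)},r_l)$ from Lemma 3, with $T$ equal to multiplication by $\omega$. Set $\theta_{(l)}=3/2+\sigma_l\Delta\omega$. On any remaining epochs set $\theta=3/2$ and $\xi=0$. Let $U=\xi$ and $\widetilde U=0$.

Then $1\le\theta\le2$ and $E\|\xi\|^2\le1$. Since $M^{1+\alpha}\ge N^\alpha$,

$$
|\theta_j-\theta_k|\le2\Delta\min(1,|j-k|/M)\le2\epsilon M^{-1-\alpha}|j-k|^\alpha\le(|j-k|/N)^\alpha.
$$

Define

$$
h_l(v)=r_l(v)\arctan\bar v,\qquad
a(z)=\frac\kappa D\sum_l\sigma_lh_l(z_{(l)}),\qquad
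m(x)=Q\Big\{a\Big(\frac{x-\xi}{\theta}\Big),V\Big\}.
$$

Each $h_l$ and its first two derivatives are bounded by an absolute constant. By (9), $a$ and its first two derivatives are bounded by an absolute multiple of $|\kappa|$. Assumptions 4 and 5 thus hold for $\kappa=\pm\kappa_0$, with $\kappa_0>0$ a small absolute constant. By (7) and independence between blocks, $E\{a(z)\mid W^z\}=0$. Lemma 2 shows that the two structures are equivalent.

It remains to compute their effects. On each block,

$$E(\sigma_l/\theta_{(l)})=-d,\qquad d=\frac{\Delta\omega}{9/4-\Delta^2\omega^2},$$

where $\bar d\ge\Delta/9$ and $|d|\le\Delta/2$. Write $\partial_d$ for the derivative in direction $d$. As $h_l$ is independent of $\sigma_l$,

$$\langle\bar\beta,1\rangle=-\frac{\kappa}{3D}\sum_lE\,\partial_dh_l(Z_{(l)}).$$

Lemma 3 gives

$$\partial_dh_l(v)\ge\frac{r_l(v)\Delta}{9(1+|v|^2)}-2\epsilon\Delta,$$

and $r_l(v)\ge1/3$ for $|v|\le2$. By (9) and Markov's inequality, $D^{-1}\sum_lP(|Z_{(l)}|\le2)\ge1/2$. Therefore

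$$D^{-1}\sum_lE\,\partial_dh_l(Z_{(l)})\ge\Delta/270-2\epsilon\Delta\ge\epsilon\Delta.$$

The two values of $\langle\bar\beta,1\rangle$ have opposite signs and magnitude at least $\kappa_0\epsilon^2/(3M)$. The result follows from $M\le2N^{\alpha/(1+\alpha)}$. ∎

## D Proof of Theorem 4

Here $c$ and $C$ denote positive constants that do not depend on $n$ or the structure. Let $P_q$ project onto the span of $\psi_1,\ldots,\psi_q$.

**Upper bound.** Condition on the subject and on the scores of $Z$ beyond $q$. For $j\le q$ put

$$\eta_j=\lambda_j^{-1/2}\langle Z,\psi_j\rangle,\qquad u_j=q^{-1}\lambda_j^{-1/2}\langle W,\psi_j\rangle.$$

Then $\widehat\vartheta=\sum_j\eta_ju_j$, and $u$ is affine in the standard normal vector $\eta$, with

$$\partial_ku_j=q^{-1}(\lambda_k/\lambda_j)^{1/2}\langle\theta\psi_k,\psi_j\rangle.$$

For odd $q$ we have $\sum_{j\le q}\psi_j^2=q$, so $\operatorname{div}u=\int\theta$. Gaussian integration by parts gives

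$$E(Y\widehat\vartheta)=\tau+E\sum_ju_j\partial_jY.$$

The sum is the derivative of $Y^z$ in the direction $P_qW/q$. The bias is therefore at most $2E\|W\|/q\le C/q$.

The variance formula for a Gaussian quadratic form gives

$$
E\Big(\widehat\vartheta-\int\theta\Big)^2=E\sum_ju_j^2+E\sum_{j,k}\partial_ku_j\,\partial_ju_k\le Cq^{2\nu-2}+4/q.
$$

Since $|Y|\le1$,

$$E(\widehat\tau-\tau)^2\le C\big(q^{-2}+n^{-1}+n^{-1}q^{2\nu-2}\big).$$

For $q\asymp n^{1/(2\nu)}$ this is $O(n^{-1}+n^{-1/\nu})$.

**Lower bound.** The submodel with $\theta=1$ and constant responses $\pm1$ is the problem of estimating a Bernoulli mean. It gives the bound $c/n$. It remains to treat $\nu>1$.

Put $q=\lceil n^{1/(2\nu)}\rceil+1$, $\Delta=\epsilon/q$ and $\theta=3/2+\sigma\Delta$. Take $P_q\xi$ and $r$ from Lemma 3 on the range of $P_q$, with $M=q$ and $T=I$. Let the remaining scores of $\xi$ be independent $N(0,v_j)$ variables, independent of $(\sigma,P_q\xi)$, where

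$$v_j=\frac{j^{-\nu}}{2\sum_{k>q}k^{-\nu}},\qquad j>q.$$

Then $E\|\xi\|^2\le1$. Set $U=\xi$, $\widetilde U=0$, $a(z)=\kappa\sigma r(P_qz)$ and $m(x)=Q[a\{(x-\xi)/\theta\},V]$. Assumptions 4 and 6 hold for $\kappa=0$ and for a small absolute constant $\kappa>0$. In the first case $\tau=0$. In the second, Lemma 3 gives

$$
\tau=\tfrac13\kappa\Delta\,Er(P_qZ)\ge c/q. \tag{10}
$$

Define $\Sigma=\sum_{j>q}\langle Z,\psi_j\rangle^2/v_j$. Then $E\Sigma\le Cq^{2-2\nu}$, so $\Sigma$ is almost surely finite. Let $p_+$ and $p_+^0$ be the posterior probabilities of $\sigma=1$ given $(W,Z)$ and $(P_qW,Z)$, respectively. Their log odds differ by the log likelihood ratio $\Gamma$ of the remaining scores. Given $(Z,\sigma)$,

$$\Gamma\sim N(2\sigma\Delta^2\Sigma,\ 4\Delta^2\Sigma).$$

Moreover,

$$E\{\sigma r(P_qZ)\mid W,Z\}=p_+(1-p_+^0)-(1-p_+)p_+^0=p_+-p_+^0,$$

and $|p_+-p_+^0|\le\min(1,|\Gamma|/4)$. It follows that

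$$
E(p_+-p_+^0)^2\le E\min\Big\{1,\frac{\Delta^2\Sigma+\Delta^4\Sigma^2}{4}\Big\}\le\Delta^2E\Sigma\le Cq^{-2\nu}\le C/n.
$$

By Lemma 2, the $\chi^2$ divergence of one observation in the second structure from one in the first is $\kappa^2E(p_+-p_+^0)^2/3\le C/n$. For $n$ observations it is at most $e^C-1$.

For two laws with bounded $\chi^2$ divergence, the maximal mean squared error of any estimator is at least a positive constant times the squared difference of the parameters [22, Theorem 2.2]. With (10), this gives the lower bound $cq^{-2}\asymp n^{-1/\nu}$. ∎

## References

1. M. Arellano and S. Bonhomme. Identifying distributional characteristics in random coefficients panel data models. *Review of Economic Studies*, 79:987–1020, 2012.
2. A. Datta and M. L. Stein. Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267, 2025.
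3. J.-P. Florens, J. J. Heckman, C. Meghir, and E. Vytlacil. Identification of treatment effects using control functions in models with continuous, endogenous treatment and heterogeneous effects. *Econometrica*, 76:1191–1206, 2008.
4. J.-P. Florens and S. Van Bellegem. Instrumental variable estimation in functional linear models. *Journal of Econometrics*, 186:465–476, 2015.
5. E. Gautier and S. Hoderlein. A triangular treatment effect model with random coefficients in the selection equation. arXiv:1109.0362, 2011.
6. S. Hoderlein, H. Holzmann, M. Kasy, and A. Meister. Erratum regarding "Instrumental variables with unrestricted heterogeneity and continuous treatment". Boston College Working Papers in Economics 896, 2016.
7. S. Hoderlein, H. Holzmann, and A. Meister. The triangular model with random coefficients. *Journal of Econometrics*, 201:144–169, 2017.
8. X. Huang. The spatial confounding endgame: resolution, roughness, and the limits of effect estimation. arXiv:2611.38577, 2026.
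9. G. W. Imbens and J. D. Angrist. Identification and estimation of local average treatment effects. *Econometrica*, 62:467–475, 1994.
10. G. W. Imbens and W. K. Newey. Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica*, 77:1481–1512, 2009.
11. S. Jadhav, C. D. Tekwe, and Y. Luan. A function-based approach to model the measurement error in wearable devices. arXiv:2112.03539, 2021.
12. M. Kasy. Identification in triangular systems using control functions. *Econometric Theory*, 27:663–671, 2011.
13. L. Laage. A correlated random coefficient panel model with time-varying endogeneity. arXiv:2003.09367, 2020.
14. Local average causal effects with continuous treatment and instrument. arXiv:2612.25527, 2026.
15. M. A. Masten. Random coefficients on endogenous variables in simultaneous equations models. *Review of Economic Studies*, 85:1193–1250, 2018.
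16. M. A. Masten and A. Torgovitsky. Instrumental variables estimation of a generalized correlated random coefficients model. arXiv:1310.6643, 2013.
17. R. Ramer. On nonlinear transformations of Gaussian measures. *Journal of Functional Analysis*, 15:166–187, 1974.
18. C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9:1135–1151, 1981.
19. I. Steinwart. When does a Gaussian process have its paths in a reproducing kernel Hilbert space? arXiv:2407.11898, 2024.
20. T. M. Stoker. Consistent estimation of scaled coefficients. *Econometrica*, 54:1461–1481, 1986.
21. C. D. Tekwe et al. Instrumental variable approach to estimating the scalar-on-function regression model with measurement error with application to energy expenditure assessment in childhood obesity. *Statistics in Medicine*, 38:3764–3781, 2019.
22. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
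23. R. S. Zoh et al. A fully Bayesian semi-parametric scalar-on-function regression (SoFR) with measurement error using instrumental variables. arXiv:2202.00711, 2022.
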